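# Discrete deconfounding without invertible mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burauel, Eberhardt and Besserve identify causal effects under a discrete hidden confounder by inverting piecewise affine mechanisms and adjusting for the recovered Gaussian mixture noise. We ask whether the effect is still determined when the noise cannot be recovered, and show that it is. Neither mechanism needs to be injective or continuous, and the noise of the effect may have any dimension, so binary, categorical and censored outcomes are covered. If the cause has the same dimension as its noise, there are no exceptional parameters. Otherwise, identification holds among models in an explicit general position, and this restriction cannot be dropped. The proof gives a deconfounding formula. It rests on the fact that Gaussian probabilities of moving polyhedra are iterated integrals, which cannot cancel against Gaussian densities.

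## 1 Introduction

When a cause $X$ and an effect $Y$ share an unmeasured cause, the interventional distribution $P(Y\mid \mathrm{do}(X))$ is not determined by $P(X,Y)$ without further assumptions [13]. Burauel, Eberhardt and Besserve [2] found assumptions that need neither instruments nor proxies: a confounder with finitely many states, conditionally Gaussian noise, and continuous piecewise affine mechanisms that are injective in their noise. They use a theorem of Kivva et al. [10] to recover the noise of the effect from $(X,Y)$, and then adjust for it.

Injectivity is essential to this argument, and it is restrictive. For a scalar outcome, it says that the ranking of individuals by outcome is the same under every intervention. The model excludes a binary outcome that responds to its cause. It is also not closed under ignoring a noisy mediator, which leaves more noise variables than outcomes. In all these cases there is no recoverable noise to adjust for.

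We show that the causal effect is nevertheless identifiable, by an argument that never reconstructs the noise. The table compares the two results.

| | Burauel et al. [2] | This paper |
|---|---|---|
| Piecewise affine effect mechanism | continuous, injective in the noise | arbitrary |
| Dimension of the effect noise | $\dim Y$ | arbitrary |
| Piecewise affine cause mechanism | continuous, invertible | arbitrary |
| Dimension of the cause noise | $\dim X$ | $\dim X$, or arbitrary in general position |
| Covariances of the cause noise | one nonsingular | all nonsingular |
| What is identified | mechanism and effect | effect |

Examples show that the restrictions in the last three rows cannot be removed, and that identification fails for piecewise quadratic mechanisms. The result also extends to sequences of causes.

**Notations.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$. A *Gaussian density* is always nondegenerate and integrates to one. "Almost every" refers to Lebesgue measure unless stated otherwise.

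## 2 Background

**Cause-effect models with a discrete confounder.** As in [2], we consider structural equations
$$X:=f_X(Z_X),\qquad Y:=f_Y(X,Z_Y),\tag{2.1}$$
where $Z_X$ and $Z_Y$ are dependent through a hidden variable $H$. The interventional distribution $P(Y\mid\mathrm{do}(X=x))$ is the law of $f_Y(x,Z_Y)$.

**Piecewise affine maps.** A *polyhedral set* is a finite Boolean combination of open half-spaces. A map is *piecewise affine* if its domain has a finite partition into polyhedral sets on each of which it is affine. We do not require continuity. This class is closed under composition, and contains ReLU networks, thresholds and argmax layers.

**Iterated Gaussian integrals.** Take the Gaussian densities $\omega$ on $\mathbb R$ as letters. To each finite word $w$ we attach an entire function, as in Chen's theory [3], by
$$I_\emptyset=1,\qquad I_{\omega w}(t)=\int_0^t\omega(\tau)I_w(\tau)\,d\tau .$$
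Let $\mathcal P$ be the real span of these functions. It contains every antiderivative of $\omega u$ for $u\in\mathcal P$. By the Leibniz rule and induction on word length, it is closed under products.

Every $u\in\mathcal P$ has a finite expansion $u'=\sum_\omega\omega\,u_\omega$, where the $u_\omega\in\mathcal P$ involve shorter words. Lemma A.3 shows that this expansion is unique. We can therefore define recursively
$$\kappa(u)=|u|\ \text{ if $u$ is constant},\qquad \kappa(u)=\sum_\omega\kappa(u_\omega)\ \text{ otherwise}.\tag{2.2}$$
Then $\kappa(cu)=|c|\,\kappa(u)$ for real $c$, and $\kappa(u)>0$ for $u\ne0$. For example, $\kappa(c\,\Phi(at+b))=|c|$ if $a\neq0$.

## 3 Theoretical framework for deconfounding without inversion

### 3.1 General setting

Let $X\in\mathbb R^n$, $Y\in\mathbb R^m$, $Z_X\in\mathbb R^k$ and $Z_Y\in\mathbb R^d$. The dimensions $k$ and $d$ are unknown.

**Assumption 3.1.** The maps $f_X$ and $f_Y$ are piecewise affine.

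**Assumption 3.2.** There are finitely valued variables $H,L,Q$ such that the noise is generated according to the graph $Z_X\leftarrow L\leftarrow H\to Q\to Z_Y$, with
$$Z_X\mid L=l\sim\mathcal N(\mu_l,\Sigma^X_l),\qquad Z_Y\mid Q=q\sim\mathcal N(\nu_q,\Sigma^Y_q).$$
For every $l$, the weight $\pi_l=P(L=l)$ is positive and $\Sigma_l^X$ is positive definite.

The matrices $\Sigma_q^Y$ may be singular. A coordinate of $Z_Y$ can thus encode $Q$, which lets the effect mechanism vary with the hidden state.

**The observational density.** Choose a finite set $\mathcal A$ of hyperplanes in $\mathbb R^k$ such that $f_X$ is affine on each open cell of their complement. Let $\alpha_1,\dots,\alpha_J$ be the distinct *surjective* affine maps that occur, and let $C_j$ be the union of the cells on which $f_X=\alpha_j$. Let $g_{lj}$ be the Gaussian density of $\alpha_j(Z_X)$ given $L=l$, and put
$$r_{lj}(x)=P\big(Z_X\in C_j\mid \alpha_j(Z_X)=x,\ L=l\big),\qquad F_l(x,B)=P\big(f_Y(x,Z_Y)\in B\mid L=l\big).$$
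The hyperplanes have probability zero, and $f_X$ maps the remaining cells into a null set. Since $Z_X$ and $Z_Y$ are independent given $L$, the absolutely continuous part of $P(X\in\cdot\,,Y\in B)$ has density
$$p(x,B)=\sum_{l,j}\pi_l\,g_{lj}(x)\,r_{lj}(x)\,F_l(x,B).\tag{3.1}$$
We write $p(x)=p(x,\mathbb R^m)$. Our target is
$$P(Y\in B\mid\mathrm{do}(X=x))=\sum_l\pi_lF_l(x,B).\tag{3.2}$$

**General position.** The next notion is needed only if $k>n$. A *flat* is $\mathbb R^k$ or a nonempty intersection of members of $\mathcal A$. Fix $j$, and call a flat $E$ *regular* if $\alpha_j(E)=\mathbb R^n$. Its *slices* are $E_x=E\cap\alpha_j^{-1}(x)$. Let $\gamma^l_{E,x}$ be the Gaussian measure on $E_x$ obtained by restricting the density of $\mathcal N(\mu_l,\Sigma_l^X)$ and normalizing.

A *wall* of a regular flat $E$ is a regular flat $E'\subset E$ of codimension one in $E$. The two sides of $E'$ have $\gamma^l_{E,x}$-probabilities $\Phi(\pm\lambda^l_{E,E'}(x))$, where $\lambda^l_{E,E'}$ is an affine function.

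**Definition 3.3.** The cause is in *general position* if, for some choice of $\mathcal A$:

- **(G1)** the densities $g_{lj}$ are pairwise distinct;
- **(G2)** for every $l$, $j$ and regular flat $E$, the functions $\lambda^l_{E,E'}$ of the walls of $E$ are nonconstant, and no two of them agree up to sign.

**Assumption 3.4.** Either $k=n$, or the cause is in general position.

This assumption places no restriction on $f_Y$ or $Z_Y$.

### 3.2 Identifiability

**Theorem 3.5.** *Consider two models that satisfy Assumptions 3.1, 3.2 and 3.4, possibly with different noise dimensions and numbers of states. Suppose that their observational distributions agree on $O\times\mathbb R^m$, where $O\subseteq\mathbb R^n$ is open. Then they have the same $P(Y\mid\mathrm{do}(X=x))$ for almost every $x\in O$ with $p(x)>0$. If both effect mechanisms are continuous, this holds for every $x\in O$ in the support of $p(x)\,dx$.*

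*Sketch of the proof (the full proof is in Appendix B).* We restrict (3.1) to a line in $\mathbb R^n$.

**(1)** Both $r_{lj}$ and $F_l(\cdot,B)$ are mixtures of Gaussian probabilities of polyhedral sets that move with $x$. Differentiating such a probability gives a sum of Gaussian densities times probabilities of the same type in one dimension less. Hence these functions lie piecewise in $\mathcal P$.

**(2)** The error function is not elementary. A strong form of this fact says that Gaussian densities are linearly independent over $\mathcal P$. So the coefficient of each Gaussian density in (3.1) is determined by the data.

**(3)** These coefficients still contain the factors $r_{lj}$, which depend on the hidden state. Under Assumption 3.4, the number $\kappa(r_{lj})$ does not depend on $l$. Replacing $g_{lj}r_{lj}$ by $\kappa(r_{lj})$ therefore turns (3.1) into a known multiple of (3.2). ∎

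**A deconfounding formula.** The following statement takes the place of the backdoor adjustment.

**Proposition 3.6.** *Let Assumptions 3.1, 3.2 and 3.4 hold. Let $\mathcal G$ be a finite set of Gaussian densities on $\mathbb R^n$ containing all $g_{lj}$, and let $B$ be polyhedral. For almost every direction $v$ and almost every line $x(t)=x_0+tv$ in that direction, there is a finite set of values of $t$ such that the following holds on each complementary open interval. There are $A_g,A_g^B\in\mathcal P$ with*
$$p(x(t))=\sum_{g\in\mathcal G}g(x(t))A_g(t),\qquad p(x(t),B)=\sum_{g\in\mathcal G}g(x(t))A^B_g(t),$$
*and these identities on any open subinterval determine them uniquely. Unless $p$ vanishes on the interval, for almost every $t$ in it,*
$$P\big(Y\in B\mid\mathrm{do}(X=x(t))\big)=\frac{\sum_{g:A_g\neq0}\kappa(A_g)\,A_g^B(t)/A_g(t)}{\sum_g\kappa(A_g)}.\tag{3.3}$$

If $k=n$, the right side reduces to $\sum_gA_g^B/\sum_gA_g$: one deletes the Gaussian densities and renormalizes. For instance, a confounded probit model has
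$$p(x,\{1\})=\sum_l\pi_l\,\varphi(x-\mu_l)\,\Phi(\beta x+\nu_l),$$
and deletion gives the causal curve $\sum_l\pi_l\Phi(\beta x+\nu_l)$. The theorem says that no other model in the class can fit the same data and give another curve, however large its networks or its effect noise.

Finally, general position excludes only a null set of parameters.

**Proposition 3.7.** *Fix any piecewise affine $f_X:\mathbb R^k\to\mathbb R^n$ and the number of states of $L$. For almost every choice of $(\mu_l,\Sigma^X_l)_l$, the cause is in general position.*

## 4 Several causes and estimation

### 4.1 Sequences of causes

Without injectivity, any number of downstream variables can be merged into one effect mechanism. This allows us to iterate Theorem 3.5.

Consider observed vectors $W_0,X_1,W_1,\dots,X_r,W_r$, in this causal order. Each is a piecewise affine function of its predecessors and its own noise. Given a finitely valued hidden $H$, the noise vectors are independent and Gaussian. The covariates and outcomes $W_i$ are otherwise unrestricted. For each cause $X_i$, assume that:

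- its noise has the dimension of $X_i$ and a positive definite covariance in every state;
- its mechanism is onto as a function of the noise, for every value of the predecessors.

**Corollary 4.1.** *Two such models with the same observational distribution give the same law to $(W_0,\dots,W_r)$ under $\mathrm{do}(X_1=x_1,\dots,X_r=x_r)$, for almost every $(x_1,\dots,x_r)$.*

### 4.2 Consistent estimation

Let $\Theta$ be a compact set of parameters for two ReLU networks of fixed architecture and for the noise mixture. Assume that all its models satisfy Assumptions 3.2 and 3.4, and that one of them generates the data. Let $\hat\theta_N\in\Theta$ minimize the bounded Lipschitz distance between $P_\theta(X,Y)$ and the empirical distribution of $N$ independent observations.

**Corollary 4.2.** *Almost surely, $P_{\hat\theta_N}(Y\mid\mathrm{do}(X=x))$ converges weakly to $P(Y\mid\mathrm{do}(X=x))$ for every $x$ in the support of $p(x)\,dx$.*

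Thus the fitted networks need not be flows, and the fitted parameters need not converge.

## 5 Counterexamples

Below, $L$ is uniform on two values and $H=Q=L$. Noise coordinates are independent given $L$ unless stated otherwise.

**The mechanism is not identifiable.** Let $X$ and $Z_Y$ be independent standard normals. The mechanisms $|x+z|$ and $\big||x|+z\big|$ give the same observational and interventional distributions. An individual's outcomes under $x=1$ and $x=-1$ differ almost surely for the first mechanism and always agree for the second. So Theorem 3.5 does not extend to joint counterfactuals, and cannot follow from identification of the mechanism.

**Assumption 3.4 is needed already for $k=n+1$.** Let $L=\pm1$, and let $(Z_1,Z_2)$ be standard normals with correlation $L/\sqrt2$. Given $L$, the cause $X=Z_1\operatorname{sign}(Z_2)$ has the skew-normal density $2\varphi(x)\Phi(Lx)$ [1]. Put $Z_Y=L$ and $Y=1\{Z_Y>0\}$, so that $X$ has no effect. Then $X$ is standard normal and $P(Y=1\mid X=x)=\Phi(x)$. This is also the law of an unconfounded probit model. The assumption must therefore be imposed on both models in Theorem 3.5.

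Continuity of $f_X$ does not help. Let $L\in\{1,2\}$, and let $X=\max(Z_1,Z_2)$ for standard normals with correlation $(1-L^2)/(1+L^2)$. Its conditional density is $2\varphi(x)\Phi(Lx)$. Let $Y=1\{Z_3\le X,\ Z_4>0\}$, where $Z_3\sim\mathcal N(0,(3-L)^{-2})$ and $P(Z_4>0\mid L)=c_L$. Then
$$p(x,\{1\})=(c_1+c_2)\varphi(x)\Phi(x)\Phi(2x),\qquad P(Y=1\mid\mathrm{do}(x))=\tfrac12\big(c_1\Phi(2x)+c_2\Phi(x)\big).$$
Exchanging $c_1\ne c_2$ changes the effect but not the data.

**Piecewise quadratic mechanisms are too general.** Let $L=\pm1$ and $X\mid L\sim\mathcal N(L,1)$. Put
$$Y=1\{Z_1^2+Z_2^2>(X+Z_3)^2,\ Z_4>0\},$$
with $Z_1,Z_2$ standard normal, $Z_3=L$ and $P(Z_4>0\mid L)=c_L$. Now $F_L(x,\{1\})=c_Le^{-(x+L)^2/2}$, so
$$p(x,\{1\})=\frac{c_1+c_{-1}}{2\sqrt{2\pi}}\,e^{-x^2-1}.$$
Exchanging $c_1\neq c_{-1}$ again changes only the effect. The exterior of a disc has a probability that looks like a Gaussian density, which Appendix A rules out for polyhedra.

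**Every cause covariance must be nonsingular.** In one state let $X$ be standard normal and $Z_Y=0$. In the other let $X=0$ and $Z_Y=c>0$. Then $Y=\min(|X|,|Z_Y|)$ is always zero, while $\mathbb E[Y\mid\mathrm{do}(x)]=\frac12\min(|x|,c)$ depends on $c$.

## 6 Discussion

Besides [2], the closest work concerns piecewise affine images of Gaussian mixtures. Kivva et al. [10] identify the latent law when the map is injective over some region, and the map itself when it is injective. They consider identification unlikely when latent variables outnumber observed ones, unless the target is weakened or the assumptions strengthened. Wu [17] treats discontinuous and non-injective maps between spaces of equal dimension, with invertible affine pieces, under symmetry-breaking conditions. In these settings the observed density is locally a finite Gaussian mixture, which fails in ours. We borrow from both papers the use of analytic continuation from one piece. Condition (G1) is Wu's atom distinctness, and our treatment of $k=n$ uses a count of active branches like the one in [17].

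Other approaches to discrete confounding use further observed variables, such as proxies or multiple treatments [6, 16]. For a binary treatment and Gaussian mixture outcomes, Jun and Zincenko [8] obtain only partial identification in general. Kitamura and Laage [9] identify nonparametric mixtures of regressions with additive noise. Results for mixtures with binary responses [5, 7] concern generalized linear components with a specified link.

Our analytic tools are classical. The derivative formula of Lemma A.1 is a version of Plackett's reduction [14], developed for polyhedra by Koyama [11]. Lemma A.2 is a case of Liouville's theory of integration in finite terms [15]. The argument of Lemma A.3 is due to Deneufchâtel et al. [4]. To our knowledge, their use to separate confounding from causation, and the invariance of $\kappa(r_{lj})$, are new.

**Limitations.** Formula (3.3) is an identity between exact distributions and relies on analytic continuation. We prove no convergence rate or robustness to misspecification, and report no experiments. The theorem concerns the continuous part of the cause, so it says nothing about purely discrete treatments. Both counterexamples to Assumption 3.4 have a discontinuous effect mechanism. We do not know whether that assumption can be dropped when both mechanisms are continuous.

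## 7 Conclusion

In piecewise affine models with a discrete confounder and conditionally Gaussian noise, identifying the causal effect does not require recovering the noise. The effect mechanism may discard information in any piecewise affine way, and restrictions are needed only on the side of the cause. Future work could determine how the sample size needed for deconfounding grows with the dimension of the discarded noise.

## References

[1] A. Azzalini. A class of distributions which includes the normal ones. *Scand. J. Statist.* 12, 1985.

[2] P. Burauel, F. Eberhardt, M. Besserve. Controlling for discrete unmeasured confounding in nonlinear causal models. arXiv:2408.05647, 2024.

[3] K.-T. Chen. Iterated path integrals. *Bull. Amer. Math. Soc.* 83, 1977.

[4] M. Deneufchâtel, G. H. E. Duchamp, Hoang Ngoc Minh, A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. arXiv:1101.4497, 2011.

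[5] D. Follmann, D. Lambert. Identifiability of finite mixtures of logistic regression models. *J. Statist. Plann. Inference* 27, 1991.

[6] S. Gordon, B. Mazaheri, Y. Rabani, L. Schulman. Causal inference despite limited global confounding via mixture models. arXiv:2112.11602, 2021.

[7] W. Jiang, M. Tanner. On the identifiability of mixtures-of-experts. *Neural Networks* 12, 1999.

[8] S. J. Jun, F. Zincenko. Sensitivity analysis for the average treatment effect under discrete unobserved confounders. arXiv:2606.22255, 2026.

[9] Y. Kitamura, L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727, 2018.

[10] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

[11] T. Koyama. Holonomic modules associated with multivariate normal probabilities of polyhedra. *Funkcial. Ekvac.* 59, 2016.

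[12] B. H. Neumann. On ordered division rings. *Trans. Amer. Math. Soc.* 66, 1949.

[13] J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.

[14] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41, 1954.

[15] M. Rosenlicht. Integration in finite terms. *Amer. Math. Monthly* 79, 1972.

[16] A. Saha, S. Bates, D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006, 2026.

[17] P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.

# Appendices

## A Gaussian probabilities of moving polyhedra

A function on $\mathbb R$ is *piecewise in $\mathcal P$* if it agrees with an element of $\mathcal P$ on each interval of the complement of some finite set.

Let $s$ be a *step function* on $\mathbb R\times\mathbb R^d$, that is, a finite linear combination of indicators of polyhedral sets. It is constant on the open cells cut out by finitely many distinct hyperplanes. Some of these are vertical, of the form $\{t=c\}$. The others have the form
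$$E_i=\{(t,z):\langle e_i,z\rangle=\lambda_i(t)\},\qquad |e_i|=1,\quad\lambda_i(t)=a_it+b_i.$$
Let $\Delta_is$ be the jump of $s$ across $E_i$: its value on the side $\langle e_i,z\rangle<\lambda_i(t)$ minus its value on the other side. We set it to zero where $E_i$ meets another hyperplane.

**Lemma A.1.** *The function $u(t)=\int s(t,z)\,d\gamma_d(z)$ is piecewise in $\mathcal P$. Outside a finite set,*
$$u'=\sum_i(\Phi\circ\lambda_i)'\,u_i,\qquad u_i(t)=\int_{e_i^\perp}\Delta_is\big(t,\lambda_i(t)e_i+\zeta\big)\,d\gamma_{d-1}(\zeta).\tag{A.1}$$

*Proof.* We use induction on $d$. If $d=0$, then $u$ is piecewise constant.

Let $d\ge1$, and work on an open interval of $t$ that avoids the vertical hyperplanes. There $u$ is continuous, by dominated convergence. Let $\psi$ be a test function on this interval and $\varphi_d$ the density of $\gamma_d$. Apply the divergence theorem to $\partial_t(\psi\varphi_d)$ on each cell. On $E_i$, the unit normal pointing out of the side $\langle e_i,z\rangle<\lambda_i(t)$ is $(-a_i,e_i)/\sqrt{1+a_i^2}$. The surface element is $\sqrt{1+a_i^2}\,dt\,d\zeta$, and $\varphi_d=\varphi(\lambda_i(t))\varphi_{d-1}(\zeta)$. Summing over cells gives
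$$-\int\psi'u\,dt=\sum_i\int\psi(t)\,a_i\varphi(\lambda_i(t))\,u_i(t)\,dt,$$
which is (A.1) in the weak sense.

Each $\Delta_is$ is a step function of $(t,\zeta)$, so $u_i$ is piecewise in $\mathcal P$ by induction. Each $a_i\varphi(a_it+b_i)$ is zero or, up to sign, a Gaussian density. Integrating proves both claims. ∎

Let $\Gamma$ be the additive group of real polynomials vanishing at $0$. Let $\mathbb K$ be the field of meromorphic functions generated by $\mathbb R(t)$ and the $e^{\xi}$, $\xi\in\Gamma$. It is closed under differentiation and contains all Gaussian densities on $\mathbb R$. Its constants are the real numbers.

**Lemma A.2.** *The functions $e^\xi$, $\xi\in\Gamma$, are linearly independent over $\mathbb R(t)$. No nontrivial real linear combination of distinct Gaussian densities has an antiderivative in $\mathbb K$.*

*Proof.* Order $\Gamma$ by eventual size as $t\to+\infty$. If $\xi>\eta$, then $e^{\xi-\eta}$ outgrows every rational function, which proves the first claim.

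Hence $\mathbb K$ is the fraction field of the group algebra of $\Gamma$ over $\mathbb R(t)$. The formal series $\sum_\xi\rho_\xi e^\xi$, with $\rho_\xi\in\mathbb R(t)$ and support well ordered under the reverse order, form a field (the Hahn series; see [12]). So $\mathbb K$ embeds in this field. Termwise differentiation, $\rho e^\xi\mapsto(\rho'+\xi'\rho)e^\xi$, is a derivation of the series field. It agrees with $d/dt$ on the group algebra, and hence on $\mathbb K$.

Distinct Gaussian densities are multiples of $e^\xi$ for distinct quadratic $\xi\in\Gamma$. An antiderivative in $\mathbb K$ would thus give, by comparing coefficients, a rational $\rho$ with
$$\rho'+\xi'\rho=c\ne0,\qquad\deg\xi=2.$$
A complex pole of $\rho$ would produce a pole of higher order on the left, so $\rho$ is a nonzero polynomial. Then the left side has degree $\deg\rho+1\ge1$, a contradiction. ∎

**Lemma A.3.** *The functions $I_w$ are linearly independent over $\mathbb K$. Consequently, if $h_1,\dots,h_r$ are pairwise nonproportional exponentials of real polynomials, $u_i\in\mathcal P$, and $\sum_ih_iu_i=0$ on an open interval, then every $u_i$ is zero.*

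*Proof.* We follow [4, Theorem 1]. Suppose that $\sum_wa_wI_w=0$ is a nontrivial relation over $\mathbb K$. Choose one whose maximal word length $N$ is smallest and, subject to this, which has the fewest words of length $N$. Then $N\geq1$. Normalize it so that $a_{\omega_0w_0}=1$ for one word $\omega_0w_0$ of length $N$. Differentiating gives
$$\sum_w\Big(a_w'+\sum_\omega\omega\,a_{\omega w}\Big)I_w=0.$$
This relation has no longer words and fewer words of length $N$, so all its coefficients vanish. Thus $a_w$ is a real constant whenever $|w|=N$, and $-a_{w_0}'=\sum_\omega a_{\omega w_0}\,\omega$. The right side is a nontrivial real combination of Gaussian densities, contradicting Lemma A.2.

For the consequence, the identity extends to $\mathbb C$ by analyticity. Writing $u_i=\sum_wc_{iw}I_w$, we get $\sum_ic_{iw}h_i=0$ for every $w$. All $c_{iw}$ vanish by the first claim of Lemma A.2. ∎

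## B Proofs of the main results

### Proof of Proposition 3.6

**Step 1:** *Choice of the line.* For distinct $g,\tilde g\in\mathcal G$, the polynomial $\log(g/\tilde g)$ is nonconstant, because both densities integrate to one. Its derivative in direction $v$ is a nonzero polynomial for almost every $v$. Hence the members of $\mathcal G$ are pairwise nonproportional on almost every line in such a direction.

In general position, we also require that the functions in (G2) remain nonconstant and distinct up to sign on the line. This excludes finitely many proper subspaces of directions, and the lines contained in finitely many proper affine subspaces.

Finally, for every $j$ and every flat $E$ that is not regular for $j$, we require that the line is not contained in the proper affine subspace $\alpha_j(E)$. We remove the finitely many points where it meets these subspaces. For the remaining $t$, nonregular flats have empty slices.

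**Step 2:** *Existence and uniqueness of the expansions.* We have
$$F_l(x(t),B)=\sum_qP(Q=q\mid L=l)\ \gamma_d\big\{z:f_Y\big(x(t),\nu_q+(\Sigma_q^Y)^{1/2}z\big)\in B\big\}.$$
The sets on the right are sections of polyhedral sets in $(t,z)$. By Lemma A.1, this function is piecewise in $\mathcal P$.

Fix $j$ and a regular flat $E$. The *cells* of $E$ are the components of what remains after removing the flats strictly contained in $E$. For a function $s$ that is constant on each cell, put
$$u^l_{E,s}(t)=\int s\,d\gamma^l_{E,x(t)}.$$
The measure $\gamma^l_{E,x(t)}$ has a mean that is affine in $t$ and a covariance that is independent of $t$. So the union of the slices $E_{x(t)}$ has affine coordinates $(t,z)$ in which this measure is standard Gaussian in $z$. By Lemma A.1, $u^l_{E,s}$ is piecewise in $\mathcal P$. This covers $r_{lj}(x(t))$, for which $E=\mathbb R^k$ and $s=1_{C_j}$.

There are finitely many triples $(l,j,E)$, and for each of them the functions $s$ form a finite-dimensional space. One finite exceptional set therefore serves for all of these functions and for the $F_l$. Fix a complementary interval $\mathcal T$, and identify each function with the corresponding element of $\mathcal P$. By (3.1), the expansions hold with
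$$A_g=\sum_{(l,j):\,g_{lj}=g}\pi_lr_{lj},\qquad A_g^B=\sum_{(l,j):\,g_{lj}=g}\pi_lr_{lj}F_l(\cdot,B).\tag{B.1}$$
These belong to $\mathcal P$ because it is closed under products. Uniqueness follows from Step 1 and Lemma A.3.

**Step 3:** *The case $k=n$.* Each $\alpha_j$ is invertible, so $r_{lj}(x)=1\{\alpha_j^{-1}(x)\in C_j\}$. On $\mathcal T$ this is a constant $\kappa_j\in\{0,1\}$ that does not depend on $l$. Thus $A_g$ is a nonnegative constant, $\kappa(A_g)=A_g$, and $A_g=0$ implies $A_g^B=0$. The numerator of (3.3) is
$$\sum_gA_g^B=\Big(\sum_j\kappa_j\Big)\sum_l\pi_lF_l(\cdot,B).$$
The denominator is $\sum_j\kappa_j$, which is positive unless $p$ vanishes on $\mathcal T$. By (3.2), this proves (3.3).

**Step 4:** *In general position, $\kappa(r_{lj})$ does not depend on $l$.* Fix $j$. We prove the following by induction on the dimension of the regular flat $E$.

> For every $s$ that is constant on the cells of $E$, the number $\kappa(u^l_{E,s})$ does not depend on $l$. If it is zero, then $s=0$ almost everywhere on $E_{x(t)}$ for every $t\in\mathcal T$.

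Here "almost everywhere" refers to Lebesgue measure on the slice, or to counting measure if the slice is a point.

Let $t\in\mathcal T$. A flat strictly contained in a regular flat has a slice that is empty or of smaller dimension. Hence distinct walls of $E$ cut $E_{x(t)}$ in distinct hyperplanes, and $s$ is constant on the cells of this arrangement. For the same reason, almost every point of the slice of a wall $E'$ lies in a cell of $E'$.

The jump $\Delta_{E'}s$ of $s$ across $E'$ is constant on each cell of $E'$. Moreover, restricting $\gamma^l_{E,x}$ to $E'_x$ and normalizing gives $\gamma^l_{E',x}$. In the coordinates of Step 2, formula (A.1) therefore reads
$$(u^l_{E,s})'=\sum_{E'\text{ wall of }E}\pm\,\omega^l_{E'}\;u^l_{E',\Delta_{E'}s},\qquad \omega^l_{E'}(t)=\Big|\frac{d}{dt}\Phi\big(\lambda^l_{E,E'}(x(t))\big)\Big|.\tag{B.2}$$
By (G2) and Step 1, the $\omega^l_{E'}$ are pairwise distinct Gaussian densities. So (B.2) is the unique expansion used to define $\kappa$. By induction, the number
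$$\sigma=\sum_{E'}\kappa\big(u^l_{E',\Delta_{E'}s}\big)$$
does not depend on $l$.

If $\sigma>0$, then $u^l_{E,s}$ is nonconstant by Lemma A.3, and (2.2) gives $\kappa(u^l_{E,s})=\sigma$ for every $l$.

Suppose that $\sigma=0$. This includes the base case $\dim E=n$, in which there are no walls. By induction, all jumps of $s$ within $E_{x(t)}$ vanish. Any two cells of a hyperplane arrangement are joined by a chain of cells sharing facets, so $s$ equals a constant $c(t)$ almost everywhere on that slice. Hence $u^l_{E,s}(t)=c(t)$ for every $l$. By (B.2), $c$ is constant on $\mathcal T$, and so $\kappa(u^l_{E,s})=|c|$. This proves both parts of the claim.

**Step 5:** *The formula in general position.* By Step 4, we may write $\kappa_j=\kappa(r_{lj})$. By (G1), each sum in (B.1) has at most one term. For $g=g_{lj}$ we get $\kappa(A_g)=\pi_l\kappa_j$. If $\kappa_j>0$, then also $A_g^B/A_g=F_l(\cdot,B)$ outside the isolated zeros of $A_g$. The numerator of (3.3) is again $(\sum_j\kappa_j)\sum_l\pi_lF_l(\cdot,B)$. The denominator is $\sum_j\kappa_j$, which is positive unless $p$ vanishes on $\mathcal T$. ∎

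### Proof of Theorem 3.5

Let $\mathcal G$ contain the densities $g_{lj}$ of both models, and let $B$ be an orthant $\{y:y\le b\}$ with rational $b$. Choose a direction for which Proposition 3.6 applies to both models.

The densities $p$ and $p(\cdot,B)$ of the two models agree almost everywhere in $O$. Hence, on almost every line in the chosen direction, they agree at almost every point of $O$. Remove the two finite exceptional sets from the part of the line in $O$. On each remaining interval the densities are analytic, so they agree identically. By uniqueness, the two models have the same $A_g$ and $A_g^B$ there. By (3.3), they give the same interventional probability to $B$ at almost every point of the interval where $p>0$.

Fubini's theorem gives this equality for almost every $x\in O$ with $p(x)>0$. The countably many sets $B$ determine a probability measure, which proves the first claim.

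If $f_Y$ is continuous, the law of $f_Y(x,Z_Y)$ is weakly continuous in $x$. The points at which we have proved equality are dense in the part of the support of $p(x)\,dx$ that lies in $O$. The second claim follows. ∎

### Proof of Proposition 3.7

Fix $\mathcal A$. For $(l,j)\neq(l',j')$, the equation $\alpha_j(\mu_l)=\alpha_{j'}(\mu_{l'})$ holds only on a null set of means. If $l=l'$, this is because $\alpha_j\ne\alpha_{j'}$. Otherwise it is because $\alpha_j$ is onto. So (G1) holds almost everywhere.

The coefficients of $\lambda^l_{E,E'}$ are real-analytic in $(\mu_l,\Sigma_l^X)$, which ranges over a connected open set. It therefore suffices to satisfy each of the finitely many requirements in (G2) with one Gaussian. Every nondegenerate Gaussian on $E$ is the normalized restriction of one on $\mathbb R^k$, so we may work on $E$.

Choose affine coordinates $(x,\zeta)$ on $E$ with $x=\alpha_j$. Since a wall projects onto $\mathbb R^n$, it has an equation $\langle e,\zeta\rangle=\beta(x)$ with $|e|=1$ and $\beta$ affine. Take $x\sim\mathcal N(0,I)$ and $\zeta\mid x\sim\mathcal N(M(x),I)$, where $M$ is affine. The function of this wall is
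$$\lambda=\beta-\langle e,M\rangle,$$
which is nonconstant for a suitable $M$. A different wall has $(\tilde e,\tilde\beta)\ne\pm(e,\beta)$. So, for either sign,
$$\lambda\pm\tilde\lambda=(\beta\pm\tilde\beta)-\langle e\pm\tilde e,M\rangle$$
is nonzero for a suitable $M$. ∎

### Proof of Corollary 4.1

We use induction on $r$, the case $r=0$ being trivial. Let $V$ collect the predecessors of $X_r$. Given $H$, it is independent of the noises of $X_r$ and $W_r$. Conditionally on $V=v$, the pair $(X_r,W_r)$ therefore follows a model of Section 3 with $k=n$, in which $L=Q=H$ has law $P(H\mid V=v)$. States of probability zero are discarded.

In this conditional model, $p>0$ almost everywhere. Indeed, the cause mechanism is onto, and it maps the hyperplanes and the cells with noninvertible affine pieces into a null set.

For $P(V)$-almost every $v$, the two conditional models have the same observational law. Theorem 3.5 and Fubini's theorem show that, for almost every $x_r$, the laws of $(V,W_r)$ under $\mathrm{do}(X_r=x_r)$ agree. Fix such an $x_r$ and merge $W_{r-1}$ and $W_r$ into one vector. The intervened models then satisfy the hypotheses with $r-1$ causes. The induction hypothesis and Fubini's theorem complete the proof. ∎

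### Proof of Corollary 4.2

Almost surely, the empirical distribution converges weakly to $P(X,Y)$. The true parameter is a candidate in the minimization, so $P_{\hat\theta_N}(X,Y)$ has the same limit.

Both $P_\theta(X,Y)$ and $P_\theta(Y\mid\mathrm{do}(X=x))$ are weakly continuous in $\theta$. They are finite mixtures of images of standard Gaussians, with weights and maps that depend continuously on $\theta$. Every limit point of $\hat\theta_N$ thus has the true observational law. By Theorem 3.5, it also has the true interventional law at every $x$ in the support of $p(x)\,dx$. Compactness of $\Theta$ gives the claim. ∎
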